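\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{ass}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\nm}[1]{\|#1\|}
\newcommand{\Nm}[1]{\Big\|#1\Big\|}
\newcommand{\avg}{\frac1n\sum_{i=1}^n}

\title{A Short Proof that Compressed Distributed SGD\\ Escapes Saddle Points in Heterogeneous Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit Power-EF, the compressed distributed SGD method of Chen, Li and Chi for federated learning with arbitrarily heterogeneous data. Their main theorem says that, with high probability, half of the iterates are approximate second-order stationary points. We give a short, self-contained proof based on two observations. Most iterates begin a stretch over which the trajectory hardly moves. Near a saddle point, this can happen only if the Gaussian perturbations of that stretch fall in a thin set. The proof needs no coupled runs, no uniform bound on the compression error, and no decrease of the objective at each saddle. It keeps the original parameters and lowers the failure probability. We make explicit two conditions on which the original proof relies, and show that the statement fails without either of them. One further estimate improves the $\epsilon^{-2.5}$ term of the complexity to $\epsilon^{-2}$.
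\end{abstract}

\section{Introduction}

In federated learning, $n$ clients train a common model with the help of a server while their data stay where they are. Client $i$ has a nonconvex loss $f_i$, which it accesses through stochastic gradients, and the goal is to solve
\begin{equation*}
\min_{\bm x\in\R^d} f(\bm x):=\avg f_i(\bm x).
\end{equation*}

\paragraph{Heterogeneity and compression.}
To save bandwidth, clients compress their messages, store what was lost, and feed it back in later rounds. The size of the stored error is usually controlled by assuming that the local gradients are bounded or close to each other. Neither need hold when the clients have very different data.

\paragraph{Motivation.}
\citet{chen} introduced Power-EF and showed that it escapes saddle points without either assumption. Their proof follows \citet{jin21} and \citet{ay}. It bounds the compression error both in sum and uniformly in time, and proves an improve-or-localize inequality. It then couples two runs of the algorithm and controls the four parts of their difference by a probabilistic induction. Finally, it converts each escape into a decrease of $f$ and adds up these decreases along stopping times. This leads us to ask:
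\begin{center}
\emph{Can the saddle points visited by Power-EF be counted directly,\\ without following the algorithm as it escapes from each of them?}
\end{center}

\subsection{Our contribution}

We show that they can. The result we reprove is Theorem 4.5 of \citet{chen}; all our references to that paper are to its arXiv version of October 2023.
\begin{itemize}
\item \textbf{A short proof.} One descent estimate shows that, from $7/8$ of all starting times, the corrected iterates stay in a small ball for many rounds. If the Hessian at such a time has an eigenvalue below $-\sqrt{\rho\epsilon}$, the coming perturbations must lie in a set that is known in advance. A deterministic computation shows that this set is thin in one direction, so the perturbations seldom hit it. Appendices \ref{app:prep}--\ref{app:second} contain the whole proof, including the one vector concentration inequality it uses.
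\item \textbf{The exact hypotheses.} The original proof uses a step size restriction that its theorem omits, and it applies a Lipschitz condition across independent samples. Under these two conditions we recover the theorem with its original parameters. We also treat the usual model of independent noisy queries, and we show that the printed statement is false if either condition is simply removed.
\item \textbf{A smaller complexity.} An additional estimate, not needed for the main theorem, improves the last term of the complexity in both oracle models.
\end{itemize}
Table \ref{tab} compares the two analyses.

\begin{table}[ht]
\centering\small
\caption{Two analyses of Power-EF. Here $\mu$ is the compression parameter, $T$ is the number of iterations, $\iota$ is a confidence parameter, and $\mathcal I=\iota/(\eta\sqrt{\rho\epsilon})$.}
\label{tab}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lcc}
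\toprule
 & \citet{chen} & This paper\\
\midrule
Auxiliary results & 16, of which 5 are quoted & 8, all proved here\\
Failure probability & $8T^2(\mathcal I^2+d\mathcal I+\mathcal I+T)e^{-\iota}$ & $2T^2e^{-\iota}$\\
Queries and messages & $\tilde O\big(\frac1{n\epsilon^4}+\frac1{\mu^{1.5}\epsilon^3}+\frac{\mu n+1}{\mu^3\epsilon^{2.5}}\big)$ & $\tilde O\big(\frac1{n\epsilon^4}+\frac1{\mu^{1.5}\epsilon^3}+\frac{1}{\mu^3\epsilon^{2}}\big)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related works}

\paragraph{Communication compression.}
Error feedback is commonly analyzed through iterates corrected by the stored error \citep{stich,karimireddy}, and \citet{ay} carried this device over to saddle points. Power-EF builds on the repeated compression of \citet{huang}. Its error recursion \eqref{eq:e}, in which only differences of local gradients appear, is due to \citet{chen}, and Lemma \ref{lem:err} is a variant of their bound on the summed error. We correct the iterates a second time, by a discounted sum of the noise. This is a smooth counterpart of the restarted virtual iterates of \citet{koloskova}.

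\paragraph{Second-order convergence of gradient methods.}
The idea that the perturbations which fail to escape form a thin set belongs to \citet{jin17}. \citet{yin} made it robust to adversarial gradient errors, and \citet{fang} applied it to SGD. These are the arguments closest to ours. They concern a single perturbation, which in our setting can be outweighed by the errors that accumulate after it. \citet{jin21} use all the perturbations, by reflecting them in a coupled run and unrolling the difference around a frozen Hessian. Later analyses retain that coupling \citep{adfy,qin}, and we know of no proof for Power-EF that avoids it. We keep the frozen Hessian, but look for a thin set in the space of whole perturbation sequences.

Three elementary tools are also borrowed: the hyperbolic cosine argument of \citet{pinelis}, the rising sun argument of \citet{riesz}, and the splitting of a dependent sum by convexity from \citet{hoeffding}.

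\subsection{Notation}

Vectors and matrices are in boldface, and $\nm\cdot$ is the Euclidean or the spectral norm. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants. In complexity bounds, $\tilde O(\cdot)$ shows the dependence on $n,\mu,\epsilon$ up to logarithms. As in \citet{chen}, it treats the other problem data as fixed, including $d$ and the initial local gradients.

\section{Problem Formulation}

\subsection{Nonconvex finite-sum minimization}

All constants in the assumptions are positive. We take $d\ge2$, since the prescribed step size vanishes for $d=1$.

\begin{ass}\label{ass:f}
The function $f$ is twice differentiable, and for all $\bm x,\bm x'$,
\begin{gather*}
|f(\bm x)-f(\bm x')|\le f_{\max},\qquad
\nm{\nabla f(\bm x)-\nabla f(\bm x')}\le L\nm{\bm x-\bm x'},\\
\nm{\nabla^2f(\bm x)-\nabla^2f(\bm x')}\le\rho\nm{\bm x-\bm x'}.
\end{gather*}
\end{ass}

\subsection{Local stochastic gradient oracle}

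Client $i$ has an oracle $\tilde\nabla f_i$. The mean of $p$ fresh queries at $\bm x$ is written $\tilde\nabla_pf_i(\bm x)$.

\begin{ass}\label{ass:noise}
Conditionally on everything drawn before it, each query has mean $\nabla f_i(\bm x)$ and satisfies
$\Pr(\nm{\tilde\nabla f_i(\bm x)-\nabla f_i(\bm x)}\ge u)\le2e^{-u^2/(2\sigma^2)}$ for all $u\ge0$.
\end{ass}

\begin{ass}\label{ass:lip}
One of the following holds for all clients $i$.
\begin{itemize}
\item[(a)] Any two answers of the oracle, at $\bm x$ and at $\bm x'$, differ in norm by at most $\tilde L_i\nm{\bm x-\bm x'}$. In this case we set $\theta=0$.
\item[(b)] The gradient $\nabla f_i$ is $\tilde L_i$-Lipschitz. In this case we set $\theta=1$.
\end{itemize}
\end{ass}

Put $\tilde L^2=\avg\tilde L_i^2$. In either case $\nabla f$ is $\tilde L$-Lipschitz. Case (a) is Assumption 2.4 of \citet{chen} as it is used in their Lemma B.2, where it compares the mini-batches of two different rounds. It is restrictive, because two answers at the same point must then agree. We therefore also cover case (b), which includes oracles that are Lipschitz for each fixed sample. No similarity between the $f_i$ is assumed.

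\subsection{Communication compression}

\begin{defi}
A map $\mathcal C:\R^d\to\R^d$, possibly random, is a $\mu$-compressor, where $0<\mu\le1$, if its residual $\mathcal D(\bm x):=\bm x-\mathcal C(\bm x)$ always satisfies $\nm{\mathcal D(\bm x)}\le q\nm{\bm x}$ with $q:=\sqrt{1-\mu}$.
\end{defi}

\section{The Algorithm}

\subsection{Power-EF}

By compressing $p$ successive residuals, a client can transmit $\mathrm{FCC}_p(\bm x):=\bm x-\mathcal D^p(\bm x)$ in $p$ messages. Algorithm \ref{alg} restates the method of \citet{chen}. A round costs each client $p$ queries and $p+1$ compressed messages, from which the server updates the average of the $\bm g_t^{(i)}$.

\begin{algorithm}[ht]
\caption{Power-EF \citep{chen}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\bm x_0$, a $\mu$-compressor $\mathcal C$, positive reals $\eta,r$, positive integers $p,T$
\STATE set $s^2=r^2/(npd)$ and $\bm e_0^{(i)}=\bm e_{-1}^{(i)}=\bm g_{-1}^{(i)}=\bm0$
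\FOR{$t=0,\dots,T-1$}
\STATE the server draws $\bm\xi_t\sim\mathcal N(\bm0,s^2\bm I)$, independent of the past, and broadcasts $\bm x_t,\bm\xi_t$
\FOR{each client $i$}
\STATE $\bm h_t^{(i)}=\tilde\nabla_pf_i(\bm x_t)+\bm\xi_t$ \ and \ $\bm w_t^{(i)}=\mathrm{FCC}_p(\bm e_t^{(i)}-\bm e_{t-1}^{(i)})$
\STATE $\bm g_t^{(i)}=\bm g_{t-1}^{(i)}+\bm w_t^{(i)}+\mathcal C(\bm e_t^{(i)}+\bm h_t^{(i)}-\bm g_{t-1}^{(i)}-\bm w_t^{(i)})$
\STATE $\bm e_{t+1}^{(i)}=\bm e_t^{(i)}+\bm h_t^{(i)}-\bm g_t^{(i)}$
\ENDFOR
\STATE the server sets $\bm x_{t+1}=\bm x_t-\eta\cdot\avg\bm g_t^{(i)}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Discussion}

We use the algorithm only through two identities.

\paragraph{Data heterogeneity.}
With $\bm h_{-1}^{(i)}=\bm0$, the updates give $\bm g_{t-1}^{(i)}+\bm w_t^{(i)}=\bm h_{t-1}^{(i)}-\mathcal D^p(\bm e_t^{(i)}-\bm e_{t-1}^{(i)})$. Therefore
\begin{equation}\label{eq:e}
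\bm e_{t+1}^{(i)}=\mathcal D\Big(\bm e_t^{(i)}+\bm h_t^{(i)}-\bm h_{t-1}^{(i)}+\mathcal D^p(\bm e_t^{(i)}-\bm e_{t-1}^{(i)})\Big).
\end{equation}
After round $0$, the error responds to changes in a local gradient and not to its size.

\paragraph{Gradient perturbation.}
Let $\bm\zeta_t^{(i)}=\tilde\nabla_pf_i(\bm x_t)-\nabla f_i(\bm x_t)$. Write $\bm e_t$ and $\bm\zeta_t$ for averages over the clients, and put $\bm\psi_t=\bm\zeta_t+\bm\xi_t$. The corrected iterates $\bm y_t:=\bm x_t-\eta\bm e_t$ satisfy
\begin{equation}\label{eq:y}
\bm y_{t+1}=\bm y_t-\eta\big(\nabla f(\bm x_t)+\bm\psi_t\big).
\end{equation}
Thus the perturbation reaches $\bm y_t$ undistorted, whatever the compressor does.

\section{Performance Guarantees}

\begin{defi}
Let $\epsilon>0$ and $\gamma:=\sqrt{\rho\epsilon}$. A point $\bm x$ is an $\epsilon$-first-order stationary point ($\epsilon$-FOSP) if $\nm{\nabla f(\bm x)}\le\epsilon$. It is an $\epsilon$-second-order stationary point ($\epsilon$-SOSP) if also $\nabla^2f(\bm x)\succeq-\gamma\bm I$.
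\end{defi}

Let $\Delta=f(\bm x_0)-\inf f$, and define
\[
\chi^2=\sigma^2\log d+r^2,\qquad
\bar\chi^2=\chi^2+\theta n\sigma^2,\qquad
\Phi=\avg\nm{\bm h_0^{(i)}}^2+\tilde L\Delta .
\]

\paragraph{Second-order convergence guarantee.}
The main theorem is proved in Appendices \ref{app:prep}--\ref{app:second}.

\begin{theorem}[Convergence to $\epsilon$-SOSP]\label{thm:main}
There are absolute constants $\kappa_T,\kappa_\eta,\kappa_p,\kappa_r>0$ with the following property. Let Assumptions \ref{ass:f}--\ref{ass:lip} hold, let $\iota\ge1$ and $\eta\le\mu/(24\tilde L)$, and let
\begin{align*}
T&\ge\kappa_T\max\Big\{\frac{\iota^5f_{\max}}{\eta\epsilon^2},\frac{\chi^2\iota}{np\epsilon^2}\Big\},\qquad
p\ge\frac{\kappa_p}{\mu}\log\frac1\mu,\qquad
r=\kappa_r\sigma\sqrt{\iota d\log d},\\
\eta&\le\kappa_\eta\min\Bigg\{\frac{\mu\epsilon}{\iota^5L\sqrt{\mu\Phi+\frac{\bar\chi^2\iota}{np}}},\
\frac{\iota\sigma^2\sqrt{\rho\epsilon}\log d}{L^2\big(np\Phi+\frac{\bar\chi^2\iota}{\mu^2}\big)},\
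\frac{np\epsilon^2}{\iota^5L\chi^2}\Bigg\}.
\end{align*}
Then, with probability at least $1-2T^2e^{-\iota}$, at least half of $\bm x_0,\dots,\bm x_T$ are $\epsilon$-SOSPs.
\end{theorem}

Since $\Phi$ is observed in round $0$, we allow $\eta$ and $T$ to depend on the draws of that round. The proof conditions on them, and if $T$ is random, $T^2$ in the conclusion means $\EE T^2$.

\paragraph{Comparison with the original statement.}
In case (a) we have $\bar\chi=\chi$, so the displayed parameters are those of \citet[Theorem 4.5]{chen}, and the failure probability is smaller. In case (b) the same is true, after halving $\kappa_\eta$, whenever $n\le\kappa_r^2\iota d\log d$. For larger $n$, the term $n\sigma^2$ records that each client compresses its noise before any averaging takes place.

The restriction $\eta\le\mu/(24\tilde L)$ is a hypothesis of their Lemmas B.2 and B.3, although their theorem does not repeat it. It follows from the second entry of the minimum when $\sqrt{\rho\epsilon}\le L^2/\tilde L$. We do not need the further restriction on $\eta$ in their Lemma C.2, or the lower bound on $\iota$ in the proof of their Corollary C.9. The two provisos we do make are unavoidable, as Appendix \ref{app:examples} shows.

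\begin{prop}[Both provisos are needed]\label{prop:examples}
Fix any positive $\kappa_T,\kappa_\eta,\kappa_p,\kappa_r$. Set the parameters by equality in the display of Theorem \ref{thm:main}, with $\chi$ in place of $\bar\chi$ and with $p,T$ rounded up. In each of the following classes there is a sequence of instances along which both failure bounds in Table \ref{tab} tend to $0$, while half of the iterates are $\epsilon$-FOSPs with probability at most $1/5+o(1)$:
\begin{itemize}
\item[(i)] instances satisfying Assumptions \ref{ass:f}, \ref{ass:noise} and \ref{ass:lip}(a);
\item[(ii)] instances satisfying Assumptions \ref{ass:f} and \ref{ass:noise}, with oracles that are $\tilde L$-Lipschitz for each fixed sample, and with $\eta\le\mu/(24\tilde L)$.
\end{itemize}
\end{prop}

\paragraph{Complexity.}
With one sharper estimate and another choice of $r$, the same proof gives the following bound (Appendix \ref{app:complexity}). It implies the complexity in \citet[Corollary 4.6]{chen}, in both cases of Assumption \ref{ass:lip} and for every $n$.

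\begin{theorem}[$\epsilon$-SOSP complexity]\label{thm:complexity}
Let Assumptions \ref{ass:f}--\ref{ass:lip} hold and let $\epsilon,\delta\in(0,1)$. For suitable parameters, at least half of the iterates of Algorithm \ref{alg} are $\epsilon$-SOSPs with probability at least $1-\delta$, and each client uses
$\tilde O\big(\frac1{n\epsilon^4}+\frac1{\mu^{1.5}\epsilon^3}+\frac1{\mu^3\epsilon^2}\big)$
queries and compressed messages.
\end{theorem}

\section{Conclusion}

The second-order guarantee of Power-EF follows from a first-order estimate and a bound on the width of one set. The definition of that set involves neither the oracle nor the compressor, and the rest of the argument sees the compression error only through its mean square over time. The method may therefore be useful for other algorithms whose corrected iterates obey \eqref{eq:y}.

\appendix

\section{Technical Preparation}\label{app:prep}

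\subsection{Parameters}

Put
\[
V=\frac{\iota\chi^2}{np},\qquad W=\Phi+\frac{\iota\bar\chi^2}{\mu^2np}.
\]
These will be the squared sizes of the noise and of the compression error. Let $c>0$ be a small absolute constant. No implied constant below depends on $c$, so we may choose it last. For large $\kappa_T,\kappa_p,\kappa_r$ and small $\kappa_\eta$, the hypotheses of Theorem \ref{thm:main} give
\begin{gather}
\eta\tilde L\le\mu/24,\qquad q^{p+1}\le\mu/12,\label{eq:P1}\\
\frac{f_{\max}}{\eta T}+\eta LV+\eta^2L^2W\le\frac{c\epsilon^2}{\iota^4},\label{eq:P2}\\
\frac{\iota\sigma^2}{np}+\frac{\eta L^2W}{\gamma}\le cs^2.\label{eq:P3}
\end{gather}
Indeed, $s^2=\kappa_r^2\iota\sigma^2\log d/(np)$, and the three entries of the minimum give, in order,
$\eta L\sqrt W\le\kappa_\eta\epsilon/\iota^5$, $\eta L^2W/\gamma\le\kappa_\eta s^2/\kappa_r^2$ and $\eta LV\le\kappa_\eta\epsilon^2/\iota^4$. For the bound on $q^{p+1}$, use $q^{p+1}\le1-\mu$ if $\mu\ge12/13$, and $q^p\le\mu^{\kappa_p/2}$ otherwise. We use nothing else about the parameters.

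These inequalities survive when $L$ is replaced by $\min\{L,\tilde L\}$, so we assume $L\le\tilde L$.

If $\nm{\nabla f(\bm x)}>\epsilon$, a gradient step of size $1/L$ shows that $f_{\max}\ge\epsilon^2/(2L)$. If $\nabla^2f(\bm x)$ has an eigenvalue below $-\gamma$, then $\gamma<L$. Moving a distance $\gamma/\rho$ along its eigenvector, with the better sign, then shows that
\begin{equation}\label{eq:gap}
f_{\max}\ge\frac{\gamma^3}{2\rho^2}-\frac{\gamma^3}{6\rho^2}=\frac{\epsilon^2}{3\gamma}.
\end{equation}
There is nothing to prove if every point is an $\epsilon$-SOSP. Hence we assume $f_{\max}\ge\epsilon^2/(3L)$, and \eqref{eq:P2} gives
\begin{equation}\label{eq:T}
T\ge1/(\eta L)\ge24/\mu.
\end{equation}
We also assume $T\le e^\iota$, as the probability bound is otherwise trivial.

\subsection{Concentration}

Say that a random vector $\bm X$ has \emph{scale} $b>0$ if, conditionally on everything drawn before it, it has mean zero and $\EE\exp(\nm{\bm X}^2/b^2)\le e$. Integrating the tail bound shows that the noise of one query has scale $\sqrt6\,\sigma$. By Jensen's inequality over the coordinates, $\bm\xi_t$ has scale $2s\sqrt d$.

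\begin{lem}\label{lem:conc}
If $\bm X_1,\dots,\bm X_k$ are drawn in this order and have deterministic scales $b_1,\dots,b_k$, then $\nm{\sum_j\bm X_j}^2\le4\iota\sum_jb_j^2$ with probability at least $1-2e^{-\iota}$.
\end{lem}
\begin{proof}
The Hessian of $\cosh\nm{\bm u}$ has eigenvalues $\cosh\nm{\bm u}$ and $\sinh\nm{\bm u}/\nm{\bm u}\le\cosh\nm{\bm u}$. Also $\cosh\nm{\bm u+\bm w}\le e^{\nm{\bm w}}\cosh\nm{\bm u}$. For $\bm X$ of scale $b$, Taylor's formula with integral remainder therefore gives
\[
\EE\cosh\nm{\bm u+\bm X}\le\cosh\nm{\bm u}\cdot\EE\big(e^{\nm{\bm X}}-\nm{\bm X}\big)\le e^{b^2}\cosh\nm{\bm u}.
\]
The last step is Jensen's inequality, after using $e^x-x\le e^{x^2}$ if $b\le1$, and $x\le b^2/2+x^2/(2b^2)$ if $b>1$. By iteration, $\EE\cosh\nm{\alpha\sum_j\bm X_j}\le\exp(\alpha^2\sum_jb_j^2)$ for $\alpha>0$. Apply Markov's inequality with $\alpha^2=\iota/\sum_jb_j^2$.
\end{proof}

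Let $\F_t$ be generated by everything drawn before round $t$. Define $\bm A_t=\bm I-\eta\nabla^2f(\bm x_t)$ and the discounted noise
\[
\bm m_0=\bm0,\qquad\bm m_{t+1}=(1-\eta L)\bm m_t+\bm\psi_t .
\]

\begin{lem}[Good event]\label{lem:good}
On an event $\mathcal G$ of probability at least $1-(T^2+7T)e^{-\iota}$,
\begin{gather}
\nm{\bm\zeta_t}^2\lesssim V,\qquad\nm{\bm\xi_t}^2\lesssim V,\qquad\avg\nm{\bm\zeta_t^{(i)}}^2\lesssim\frac{\iota\sigma^2}p\qquad(0\le t<T),\label{eq:G1}\\
\eta L\nm{\bm m_t}^2\lesssim V\qquad(1\le t\le T),\label{eq:G2}\\
\Nm{\sum_{j<k}\bm A_t^{k-1-j}\bm\zeta_{t+j}}^2\lesssim\frac{\iota\sigma^2}{np}\sum_{j<k}\nm{\bm A_t}^{2j}\qquad(1\le t<t+k\le T).\label{eq:G3}
\end{gather}
\end{lem}
\begin{proof}
Expand each vector into individual queries and perturbations, and apply Lemma \ref{lem:conc}, noting that $\sigma^2+r^2\lesssim\chi^2$. For the last bound in \eqref{eq:G1}, stack the vectors $\bm\zeta_t^{(i)}/\sqrt n$ in $\R^{nd}$. In \eqref{eq:G2}, the term $\bm\psi_0$ is bounded by \eqref{eq:G1}, and the squared weights of the other terms sum to at most $1/(\eta L)$. For \eqref{eq:G3}, condition on $\F_t$. There are at most $4T+T(T-1)/2$ applications in all.
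\end{proof}

The three applications with $t=0$ in \eqref{eq:G1} concern round $0$. All other probabilities in the proof of Theorem \ref{thm:main} are conditional on that round, so $\Phi,\eta,T$ act as constants.

\section{Proof of First-order Convergence}\label{app:first}

This section is deterministic and takes place on $\mathcal G$. Write
\[
G_t=\nm{\nabla f(\bm x_t)},\qquad E_t=\Big(\avg\nm{\bm e_t^{(i)}}^2\Big)^{1/2},\qquad\beta^2=\frac\Delta{\eta T}+\eta LV+\eta^2L^2W.
\]
Then $\nm{\bm e_t}\le E_t$. By \eqref{eq:P2}, and because $\Delta/(\eta T)\le L\Delta\le\Phi$ by \eqref{eq:T},
\begin{equation}\label{eq:beta}
\beta\le\sqrt c\,\epsilon/\iota^2,\qquad\beta^2\le3W.
\end{equation}

\subsection{Compression error bound}

\begin{lem}\label{lem:err}
$\displaystyle\sum_{t\le T}E_t^2\le\frac{2\eta\tilde L}\mu\sum_{t<T}G_t^2+O(TW)$.
\end{lem}
\begin{proof}
We have $E_0=0$ and $E_1^2\le\Phi$. Let $1\le t<T$. Since $V+\theta\iota\sigma^2/p\le\mu^2W$, either case of Assumption \ref{ass:lip}, together with \eqref{eq:G1}, bounds the root mean square over $i$ of $\nm{\bm h_t^{(i)}-\bm h_{t-1}^{(i)}}$ by $\tilde L\nm{\bm x_t-\bm x_{t-1}}+O(\mu\sqrt W)$. So \eqref{eq:e} and \eqref{eq:y} give
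\begin{align*}
E_{t+1}&\le qE_t+q^{p+1}(E_t+E_{t-1})+\tilde L\nm{\bm x_t-\bm x_{t-1}}+O(\mu\sqrt W),\\
\nm{\bm x_t-\bm x_{t-1}}&\le\eta\big(G_{t-1}+E_t+E_{t-1}+O(\sqrt V)\big).
\end{align*}
Using $q\le1-\mu/2$ and \eqref{eq:P1}, we obtain
\[
E_{t+1}\le\Big(1-\frac{3\mu}8\Big)E_t+\frac\mu8E_{t-1}+\frac\mu4F_t,\qquad F_t=\frac{4\eta\tilde L}\mu G_{t-1}+O(\sqrt W).
\]
The three weights add up to one, so the same inequality holds for the squares. Summing it over $t$ gives $\sum_{t\le T}E_t^2\le4\Phi/\mu+\sum_{1\le t<T}F_t^2$. Finally, $4\Phi/\mu\le TW$ by \eqref{eq:T}, and $F_t^2\le(2\eta\tilde L/\mu)G_{t-1}^2+O(W)$ by \eqref{eq:P1}.
\end{proof}

\subsection{Convergence}

\begin{lem}[Descent]\label{lem:descent}
Let $Q_t=G_t^2/\beta^2+E_t^2/W$. Then $\sum_{t<T}Q_t\le C_0T$ for an absolute constant $C_0$.
\end{lem}
\begin{proof}
Put $\bm z_t=\bm y_t+\eta\bm m_t$, so that $\bm z_0=\bm x_0$. By \eqref{eq:y}, the fresh noise cancels:
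\begin{equation}\label{eq:z}
\bm z_{t+1}=\bm z_t-\eta\bm d_t,\qquad\bm d_t:=\nabla f(\bm x_t)+\eta L\bm m_t .
\end{equation}
As $\bm x_t-\bm z_t=\eta(\bm e_t-\bm m_t)$, both $\bm d_t$ and $\nabla f(\bm x_t)$ lie within $\delta_t:=\eta L(E_t+2\nm{\bm m_t})$ of $\nabla f(\bm z_t)$. Smoothness and $\eta L\le1$ give
\[
f(\bm z_{t+1})-f(\bm z_t)\le-\eta\langle\nabla f(\bm z_t),\bm d_t\rangle+\frac\eta2\nm{\bm d_t}^2\le-\frac\eta2\nm{\nabla f(\bm z_t)}^2+\frac\eta2\delta_t^2 .
\]
Sum over $t$, and use $G_t^2\le2\nm{\nabla f(\bm z_t)}^2+2\delta_t^2$ and \eqref{eq:G2}:
\begin{equation}\label{eq:sumG}
\sum_{t<T}G_t^2\le\frac{4\Delta}\eta+4\sum_{t<T}\delta_t^2\le\frac{4\Delta}\eta+8\eta^2L^2\sum_{t\le T}E_t^2+O(T\eta LV).
\end{equation}
Insert this in Lemma \ref{lem:err}. The first term contributes $8\tilde L\Delta/\mu\le8\Phi/\mu\le TW$, the second at most $\frac12\sum_tE_t^2$, and the third $O(TW)$. Hence $\sum_tE_t^2\lesssim TW$, and \eqref{eq:sumG} gives $\sum_tG_t^2\lesssim T\beta^2$.
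\end{proof}

Call a time $t<T$ \emph{calm} if $\sum_{j<k}Q_{t+j}\le8C_0k$ for all $1\le k\le T-t$.

\begin{lem}[Most times are calm]\label{lem:calm}
At most $T/8$ times $t<T$ are not calm. If $t$ is calm, then $\bm x_t$ is an $\epsilon$-FOSP, and for all weights $w_0\ge\dots\ge w_{k-1}\ge0$ with $k\le T-t$,
\begin{equation}\label{eq:calm}
\sum_{j<k}w_j\Big(\frac{G_{t+j}}\beta+\frac{E_{t+j}}{\sqrt W}+\frac{E_{t+j}^2}W\Big)\lesssim\sum_{j<k}w_j .
\end{equation}
\end{lem}
\begin{proof}
The first time that is not calm begins an interval on which $Q$ has average above $8C_0$. Select this interval and repeat to its right. The selected intervals are disjoint and cover all times that are not calm. By Lemma \ref{lem:descent}, their total length is at most $T/8$.

For calm $t$, the case $k=1$ gives $G_t\lesssim\beta$, so $G_t\le\epsilon$ by \eqref{eq:beta}. The bracket in \eqref{eq:calm} is $O(1+Q_{t+j})$. This proves \eqref{eq:calm} for weights of the form $(1,\dots,1,0,\dots,0)$, and every admissible sequence is a nonnegative combination of these.
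\end{proof}

\section{Proof of Second-order Convergence}\label{app:second}

If $\nabla^2f\succeq-\gamma\bm I$ everywhere, Lemmas \ref{lem:good} and \ref{lem:calm} already prove the theorem. Otherwise $\gamma<L$ and \eqref{eq:gap} holds. We work with windows of length
\[
K=\Big\lceil\frac{2\iota}{\eta\gamma}\Big\rceil\le\frac{3\iota}{\eta\gamma}.
\]
By \eqref{eq:P2} and \eqref{eq:gap}, $T\ge\iota^4/(3c\eta\gamma)$. Consequently
\begin{equation}\label{eq:K}
\eta LK\ge1,\qquad T\ge10\iota K,\qquad(1+\eta\gamma)^K\ge e^\iota\ge T\ge K.
\end{equation}
Since $\gamma<L$, condition \eqref{eq:P3} implies
\begin{equation}\label{eq:P3w}
\frac{\iota\sigma^2}{np}+\eta LW\le cs^2 .
\end{equation}

\subsection{Localization}

\begin{lem}\label{lem:local}
There is an absolute constant $C_1\ge1$ such that, on $\mathcal G$, every calm $t\le T-K$ satisfies $\nm{\bm y_{t+k}-\bm x_t}\le R:=C_1\eta K\beta$ for $0\le k\le K$.
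\end{lem}
\begin{proof}
Write $\bm y_{t+k}-\bm x_t=(\bm z_{t+k}-\bm z_t)-\eta(\bm m_{t+k}-\bm m_t+\bm e_t)$. By \eqref{eq:G2}, $\eta L\nm{\bm m_j}\lesssim\sqrt{\eta LV}\le\beta$ for all $j$. So the first term is $O(\eta K\beta)$ by \eqref{eq:z} and \eqref{eq:calm}. Also $\eta LE_t\lesssim\eta L\sqrt W\le\beta$, so the second term is $O(\beta/L)$, and $1/L\le\eta K$.
\end{proof}

The Hessian varies little on a ball of this radius. Indeed, by \eqref{eq:beta} and for small $c$,
\begin{equation}\label{eq:R}
\eta K\rho R\le9C_1\iota^2\beta/\epsilon\le1/4 .
\end{equation}

\subsection{Escaping saddle points}

Fix $1\le t\le T-K$, and suppose that $\bm H=\nabla^2f(\bm x_t)$ has least eigenvalue $-\lambda<-\gamma$, with unit eigenvector $\bm v$. Put
\[
\bm A=\bm I-\eta\bm H,\qquad a=1+\eta\lambda,\qquad\omega^2=\sum_{j=1}^Ka^{-2j},\qquad\tau=\frac{\eta\omega s}{300}.
\]
Then $\nm{\bm A}=a$ and $\bm A\bm v=a\bm v$. By \eqref{eq:K}, $\omega^2\asymp1/(\eta\lambda)\ge1/(\eta L)$. By \eqref{eq:K} and \eqref{eq:beta}, we have $a^{-K}R\le C_1\eta\beta\lesssim\eta\sqrt W\lesssim\eta\omega\sqrt{\eta LW}$. So \eqref{eq:P3w} gives, for small $c$,
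\begin{equation}\label{eq:end}
a^{-K}R\le\tau .
\end{equation}
The map $N(\bm u)=\nabla f(\bm u)-\bm H\bm u$ is $\rho R$-Lipschitz on the closed ball $\mathbb B$ of radius $R$ about $\bm x_t$. A gradient step with perturbation $\bm\phi$ sends $\bm u$ to $\bm A\bm u-\eta(N(\bm u)+\bm\phi)$. We collect the perturbation sequences for which \emph{some} approximate solution of this recursion stays in $\mathbb B$.

\begin{defi}[Trapping set]
The set $S_t\subset\R^{dK}$ consists of all $(\bm\phi_0,\dots,\bm\phi_{K-1})$ for which there are $\bm u_1,\dots,\bm u_K\in\mathbb B$ such that, with $\bm u_0=\bm y_t$,
\begin{equation}\label{eq:trap}
\Nm{\bm u_k-\bm A^k\bm u_0+\eta\sum_{j<k}\bm A^{k-1-j}\big(N(\bm u_j)+\bm\phi_j\big)}\le a^k\tau\qquad(1\le k\le K).
\end{equation}
\end{defi}

This set is closed, and it is determined by $\bm x_t$ and $\bm y_t$, which are known before round $t$.

\begin{lem}[The trapping set is thin]\label{lem:thin}
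The measure of $S_t$ under $\mathcal N(\bm0,s^2\bm I_{dK})$ is at most $1/100$.
\end{lem}
\begin{proof}
Suppose two points of $S_t$ differ by $\alpha$ times the unit vector $\omega^{-1}(a^{-1}\bm v,\dots,a^{-K}\bm v)$. Let $\bm u_k$ and $\bm u_k'$ be corresponding paths, and put $D_k=a^{-k}\nm{\bm u_k-\bm u_k'}$ and $D=\max_kD_k$. Subtract the two vectors in \eqref{eq:trap} and divide by $a^k$. The terms with $N$ contribute at most $\eta K\rho RD\le D/4$, by \eqref{eq:R}. Hence
\[
\Big|D_k-\frac{\eta|\alpha|}\omega\sum_{j=1}^ka^{-2j}\Big|\le\frac D4+2\tau\qquad(1\le k\le K).
\]
Maximizing over $k$ gives $D/4\le(\eta\omega|\alpha|+2\tau)/3$. At $k=K$ we have $D_K\le2a^{-K}R\le2\tau$ by \eqref{eq:end}, so
\[
\eta\omega|\alpha|\le2\tau+\frac{\eta\omega|\alpha|+2\tau}3+2\tau .
\]
Thus $|\alpha|\le7\tau/(\eta\omega)=7s/300$. Every line in this direction therefore meets $S_t$ within an interval of length $7s/300$. By Fubini's theorem, the measure of $S_t$ is at most $7/(300\sqrt{2\pi})<1/100$.
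\end{proof}

\begin{lem}[Calm saddles are trapped]\label{lem:trapped}
On $\mathcal G$, if $t$ is calm, then $(\bm\xi_t,\dots,\bm\xi_{t+K-1})\in S_t$.
\end{lem}
\begin{proof}
Take $\bm u_k=\bm y_{t+k}$, which lies in $\mathbb B$ by Lemma \ref{lem:local}. Let $\bm b_j=\nabla f(\bm x_j)-\nabla f(\bm y_j)$, so that $\nm{\bm b_j}\le\eta LE_j$. Unrolling \eqref{eq:y} shows that the left side of \eqref{eq:trap} equals $\eta\nm{\sum_{j<k}\bm A^{k-1-j}(\bm\zeta_{t+j}+\bm b_{t+j})}$. By \eqref{eq:G3} and \eqref{eq:calm},
\begin{align}
a^{-k}\Nm{\sum_{j<k}\bm A^{k-1-j}\bm\zeta_{t+j}}&\lesssim\omega\sqrt{\frac{\iota\sigma^2}{np}},\nonumber\\
a^{-k}\Nm{\sum_{j<k}\bm A^{k-1-j}\bm b_{t+j}}&\le\eta L\sum_{j<k}a^{-j}E_{t+j}\lesssim\frac{L\sqrt W}\lambda\lesssim\omega\sqrt{\frac{\eta L^2W}\gamma}.\label{eq:bias}
\end{align}
Both bounds are $O(\sqrt c\,\omega s)$ by \eqref{eq:P3}. So \eqref{eq:trap} holds for small $c$.
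\end{proof}

\subsection{Convergence}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $1\le t\le T-K$, let $J_t$ be the indicator of the event that $\lambda_{\min}(\nabla^2f(\bm x_t))<-\gamma$ and $(\bm\xi_t,\dots,\bm\xi_{t+K-1})\in S_t$. This event involves neither $\mathcal G$ nor calmness, and it belongs to $\F_{t+K}$. The block of perturbations is independent of $\F_t$, so Lemma \ref{lem:thin} gives
\[
\EE[e^{J_t}\mid\F_t]\le1+(e-1)/100\le e^{1/50}.
\]
Split $X=\sum_tJ_t$ into $K$ sums $X_1,\dots,X_K$ according to the residue of $t$ modulo $K$. Each has at most $T/K$ terms, so successive conditioning gives $\EE e^{X_j}\le e^{T/(50K)}$. By convexity, $\EE e^{X/K}\le e^{T/(50K)}$ as well. Markov's inequality and \eqref{eq:K} yield
\[
\Pr(X\ge T/8)\le e^{-T/(10K)}\le e^{-\iota}.
\]
Suppose that $\mathcal G$ holds and $X<T/8$. This fails with probability at most $(T^2+7T+1)e^{-\iota}\le2T^2e^{-\iota}$. By Lemmas \ref{lem:calm} and \ref{lem:trapped}, $\bm x_t$ is an $\epsilon$-SOSP whenever $1\le t\le T-K$, the time $t$ is calm, and $J_t=0$. The number of other times in $\{0,\dots,T\}$ is at most $(K+1)+T/8+T/8\le T/2$.
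\end{proof}

\section{Proof of the Complexity Bound}\label{app:complexity}

This appendix and the next are not used in the proof of Theorem \ref{thm:main}.

\begin{proof}[Proof of Theorem \ref{thm:complexity}]
\textbf{Step 1: Condition \eqref{eq:P3w} can replace \eqref{eq:P3}.}
The stronger condition was needed only for \eqref{eq:bias}. It suffices to show that the left side of \eqref{eq:bias} is $O(\omega\sqrt{\eta LW})$. Write
\[
\bm b_j=\eta\bm H\bm e_j+\big(N(\bm x_j)-N(\bm y_j)\big).
\]
Within the window, the second term has norm at most $\rho(R+\eta E_j)\eta E_j$. We have $\eta\sqrt W\le\beta/L\le R$, and $\rho R\le\lambda$ by \eqref{eq:R}. So by \eqref{eq:calm} this term contributes $O(\rho R\sqrt W/\lambda)=O(\sqrt W)=O(\omega\sqrt{\eta LW})$.

For the first term, every eigenvalue $\nu\in[-\lambda,L]$ of $\bm H$ satisfies
\[
\eta^2\nu^2\sum_{j<k}a^j(1-\eta\nu)^{2(k-1-j)}\le\eta La^{2k}.
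\]
To see this, sum a geometric series after using $a^j\le a^k$ if $\nu>0$, and $1-\eta\nu\le a$ if $\nu\le0$. For any unit vector $\bm w$, the Cauchy--Schwarz inequality and \eqref{eq:calm} now give
\[
\Big\langle\bm w,\sum_{j<k}\eta\bm A^{k-1-j}\bm H\bm e_{t+j}\Big\rangle^2
\le\Big(\sum_{j<k}a^j\nm{\eta\bm H\bm A^{k-1-j}\bm w}^2\Big)\Big(\sum_{j<k}a^{-j}E_{t+j}^2\Big)
\lesssim\eta La^{2k}\,\omega^2W,
\]
as required.

\textbf{Step 2: Choosing the parameters.}
Take $p=\lceil\kappa_p\mu^{-1}\log(e/\mu)\rceil\ge1/\mu$. We need \eqref{eq:P1}, \eqref{eq:P2} and \eqref{eq:P3w} only when round $0$ satisfies \eqref{eq:G1}. In that case
\[
V\le M\iota(\mu/n+s^2),\qquad W\le M\iota(1/\mu+s^2/\mu^2),
\]
where $M$ depends only on $\sigma,d,\tilde L,f_{\max}$ and $\avg\nm{\nabla f_i(\bm x_0)}^2$. For constants $M_1,M_2\ge1$, choose $\eta,r,T$ by
\[
\eta=\frac{\min\{n\epsilon^2/\mu,\ \sqrt\mu\,\epsilon,\ \mu^2\}}{M_2\iota^6},\qquad
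s^2=M_1\iota\Big(\frac\mu n+\frac\eta\mu\Big),\qquad
T=\Big\lceil\frac{M_2\iota^4}{\eta\epsilon^2}\Big\rceil.
\]
Then
\[
\frac{\iota\sigma^2}{np}+\eta LW\le\Big(\frac{\sigma^2+LM}{M_1}+\frac{LM}{M_2}\Big)s^2,\qquad
\eta LV\le\frac{4LMM_1}{M_2}\cdot\frac{\epsilon^2}{\iota^4}.
\]
Take $M_1$ large and then $M_2$ large, in terms of the fixed problem data. This gives \eqref{eq:P1} and \eqref{eq:P3w}. It also gives \eqref{eq:P2}, because $\eta^2L^2W\le\eta Ls^2\le\eta LV$. A logarithmic $\iota$ makes $2T^2e^{-\iota}\le\delta$. The cost is $O(pT)=\tilde O(1/(\mu\eta\epsilon^2))$, which is the stated bound.
\end{proof}

\section{Necessity of the Two Provisos}\label{app:examples}

\begin{proof}[Proof of Proposition \ref{prop:examples}]
Here implied constants may depend on $\epsilon$ and the four fixed $\kappa$'s, and $[\bm u]_j$ is the $j$th coordinate of $\bm u$. Take $d=3$, $\mu=3/4$ and $\bm x_0=\bm0$, so that $p$ is a constant. For $B>0$, define a deterministic $\mu$-compressor by
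\[
\mathcal D(\bm u)=\Big(\tfrac12\min\{|[\bm u]_2|,B\}\operatorname{frac}([\bm u]_3/s),\ 0,\ 0\Big),
\]
where $\operatorname{frac}$ is the fractional part. In both examples $f$ is a shifted sine of $[\bm x]_1$, with $L=\rho=1$ and $f_{\max}=2$, and all oracle answers have third coordinate zero. By \eqref{eq:e}, for $t\ge1$,
\[
[\bm x_{t+1}]_1=[\bm y_{t+1}]_1+\ell_t\operatorname{frac}([\bm\xi_t-\bm\xi_{t-1}]_3/s),\qquad
\ell_t=\frac\eta{2n}\sum_{i=1}^n\min\{|[\bm h_t^{(i)}-\bm h_{t-1}^{(i)}]_2|,B\}.
\]
Condition on all draws through round $t$ except $[\bm\xi_t]_3$. This fixes $[\bm y_{t+1}]_1$ and $\ell_t$, and the fractional part has density at most $2$. The first coordinates of the $\epsilon$-FOSPs form a $\pi$-periodic set of measure at most $\pi\epsilon$ per period. So $\bm x_{t+1}$ is an $\epsilon$-FOSP with conditional probability at most $2\epsilon(1+\pi/\ell_t)$. Put $\ell_*=2^{-p}/100$, and fix $\epsilon$ with $2\epsilon(1+\pi/\ell_*)\le1/10$.

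\textbf{(i)} Let $n=2$, $\sigma=1$ and $\iota\to\infty$. Take $B=\iota^7$ and exact oracles for
\[
f_{1,2}(\bm x)=-\cos[\bm x]_1\pm\tfrac12\iota^{14}[\bm x]_2^2 .
\]
With probability $1-o(1)$ we have $\Phi=\nm{\bm\xi_0}^2\le\iota^2$, and then $\eta\asymp\iota^{-6}$. Given such a round $0$, for $t\ge2$ the variable
\[
[\bm h_t^{(i)}-\bm h_{t-1}^{(i)}]_2=[\bm\xi_t]_2-(1\pm\iota^{14}\eta)[\bm\xi_{t-1}]_2
\]
is Gaussian with standard deviation $\gtrsim\iota^8$. So $\ell_t=\eta B/2\ge\ell_*$ with probability $1-o(1)$.

\textbf{(ii)} Let $\sigma\to\infty$, $\iota=\log^2\sigma$ and $B=\sigma$. Take $f_i(\bm x)=\sin[\bm x]_1$, with oracle
\[
\big(\cos[\bm x]_1,\ \pm\sigma\min\{|[\bm x]_1|,1\},\ 0\big)
\]
and independent fair signs. For a fixed sign this is Lipschitz with $\tilde L=\sigma+1$. Choose $n\asymp\sigma\iota^6$ so that $\kappa_\eta$ times the third entry of the minimum is $(1+o(1))/(40\sigma)$. Then $\eta\tilde L\le1/32=\mu/24$ for large $\sigma$. With probability $1-o(1)$ we have $\Phi\le2\sigma$. Given such a round $0$, the other two entries are $\gtrsim\iota^{-5}\sigma^{-1/2}$, so $\eta\sigma\to1/40$.

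Suppose $|[\bm x_t]_1|<1$. The next step changes this coordinate by at most $\eta(1+|[\bm\xi_t]_1|+\sigma/2)$, which is below $1/10$ with probability $1-o(1)$. In that case $\bm x_{t+1}$ is not an $\epsilon$-FOSP. Suppose instead $|[\bm x_t]_1|\ge1$. Given the past and $\bm\xi_t$, the clients independently have $|[\bm h_t^{(i)}-\bm h_{t-1}^{(i)}]_2|\ge\sigma$ with probability at least $2^{-p}$. By Chebyshev's inequality, $\ell_t\ge\ell_*$ with probability $1-o(1)$.

In both examples, given a round $0$ as above, each $\bm x_t$ with $t\ge3$ is an $\epsilon$-FOSP with probability at most $1/10+o(1)$, uniformly in $t$. Since $T\to\infty$, Markov's inequality gives the bound $1/5+o(1)$. Finally, $T$ and $\mathcal I$ are bounded by a polynomial in $\iota$, $\sigma$ and $\nm{\bm\xi_0}$. So both failure bounds in Table \ref{tab} tend to $0$, in mean and in probability.
\end{proof}

\end{document}
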